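# DIRECT PROOFS OF TWO LIMIT THEOREMS FOR FUNCTIONAL REGRESSION AND CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

For i.i.d. data and a fixed regularization parameter, the limit theorem of Ruymgaart, Wang, Wei and Yu for the functional regression estimator is derived in a few lines from the normal equations, without perturbation theory. Given second moments, the argument also yields a necessary and sufficient condition for convergence. A second short argument proves their classification rule asymptotically optimal for two equiprobable Gaussian populations with a common one-to-one covariance operator. It requires training samples of comparable sizes and a regularization parameter tending to zero more slowly than $n^{-1/2}$, but no condition on the means.

*AMS subject classifications:* Primary 62R10; secondary 60B12, 62H30.

*Keywords and phrases:* Functional regression, Tikhonov regularization, normal equations, functional classification.

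## 1. Introduction

Many statistics for functional data solve a linear equation with operator $\delta I+\widehat\Sigma$, where $\widehat\Sigma$ is a sample covariance operator and $\delta>0$. Because $\widehat\Sigma$ is nonnegative, every vector $u$ satisfies

$$
\delta\|u\|^2\le\langle u,(\delta I+\widehat\Sigma)u\rangle\le\|u\|\,\|(\delta I+\widehat\Sigma)u\|. \tag{1.1}
$$

Ruymgaart *et al.* (2011), henceforth RWWY, obtain two limit theorems for such statistics by expanding analytic functions of $\widehat\Sigma$ in a contour integral. Both are proved below with (1.1) in place of that expansion. No result of RWWY is used, and their numbering is quoted from the preprint version.

The first result (Section 4) is their main theorem, Theorem 4.1: the asymptotic normality of the regression estimator for fixed $\delta$. Their proof combines a resolvent series, a delta-method for operators, and a joint central limit theorem for a vector and an operator. The present proof consists of one identity, inequality (1.1), the law of large numbers, and the central limit theorem for one vector. The inverse of $\delta I+\widehat\Sigma$ is never approximated. The proof can also be read backwards, which shows that this one central limit theorem is equivalent to the result.

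The second result (Section 5) is their Theorem 5.1, on Gaussian classification. The error of the rule is bounded directly by the Cauchy–Schwarz inequality, without showing that the discriminant vector converges. This removes their range condition on the means, and relaxes $\delta\gg n^{-1/4}$ to $\delta\gg n^{-1/2}$.

Some comments on earlier work are in order. No novelty is claimed for the ingredients of Section 4. Identity (4.2) is a centered form of one that Smale & Zhou (2007) combine with (1.1) to bound the error of kernel ridge regression. The passage to a Gaussian limit follows the classical treatment of misspecified least squares; see White (1980). The closest limit theorems are those of Hable (2012), by empirical processes and a functional delta-method, and Vayness & Sangnier (2026), by differentiating the risk and using asymptotic finite-dimensionality. Singh & Vijaykumar (2023) work with the same linear term as (4.5) and construct Gaussian couplings for it. These three papers cover general losses or vanishing $\delta$. Their kernels are bounded, however, which amounts to a bounded regressor, so they do not contain the theorem of RWWY. The contribution here is the short route to that theorem, together with the exact moment condition.

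For classification, Delaigle & Hall (2012) and Berrendero *et al.* (2018) describe the optimal error, which may be zero. Kraus & Stefanucci (2019) have already shown that a ridge rule attains it without a range condition, even for incomplete curves, when $\delta\to0$ and $n\delta^4\to\infty$.

## 2. Notation and the two models

### 2.1. Notation

Let $\mathbb H$ be a real separable Hilbert space, and put $(a\otimes b)u=\langle b,u\rangle a$. The operator norm is $\|\cdot\|_{\mathcal L}$. The Hilbert–Schmidt operators form a separable Hilbert space $\mathcal L_{HS}$, with $\|T\|_{\mathcal L}\le\|T\|_{HS}$ and $\|a\otimes b\|_{HS}=\|a\|\|b\|$. A bar denotes a sample mean, $N(\mu,\Sigma)$ a Gaussian distribution, and $\Phi$ the standard normal distribution function. The symbols $O_p$ and $o_p$ refer to the norm.

### 2.2. The regression estimator

Let $(X_i,\eta_i)$, $i=1,\dots,n$, be independent copies of $(X,\eta)\in\mathbb H\times\mathbb R$, where

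$$
\mathbb E\|X\|^2<\infty,\qquad \mathbb E\eta^2<\infty. \tag{2.1}
$$

Write $Y=X-\mathbb EX$, $\Sigma=\mathbb E\,Y\otimes Y$, and $\widehat\Sigma=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. For fixed $\delta>0$ put $R=(\delta I+\Sigma)^{-1}$. The estimator $\widehat f_\delta$ and its target $f_\delta$ are the unique solutions of

$$
(\delta I+\widehat\Sigma)\widehat f_\delta=\frac1n\sum_{i=1}^n\eta_i(X_i-\bar X),\qquad
(\delta I+\Sigma)f_\delta=\mathbb E\,\eta Y. \tag{2.2}
$$

RWWY work under the following assumption, which gives $f_\delta=R\Sigma f$.

**Assumption 2.1.** We have $\mathbb E\|X\|^4<\infty$ and $\eta=\alpha+\langle X,f\rangle+\varepsilon$ for some $\alpha\in\mathbb R$ and $f\in\mathbb H$. Here $\varepsilon$ is independent of $X$, with mean $0$ and variance $v^2<\infty$.

### 2.3. The classification rule

Let $P_j=N(\mu_j,\Sigma)$, $j=1,2$, be equiprobable populations, with $\Sigma$ one-to-one. Independent training samples are given, with means $\bar X_j$ and deterministic sizes $n_j$. We put $n=n_1+n_2$ and assume $\liminf n_j/n>0$.

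In this model $\widehat\Sigma$ is the pooled within-sample covariance operator, with divisor $n$. Put

$$
d=\mu_1-\mu_2,\qquad \widehat d=\bar X_1-\bar X_2,\qquad b=(\delta I+\widehat\Sigma)^{-1}\widehat d .
$$

The rule assigns a new observation $x$ to $P_1$ if and only if

$$
\langle x-\tfrac12(\bar X_1+\bar X_2),\,b\rangle>0. \tag{2.3}
$$

Let $e_j$ be the probability, given the training data, that it misclassifies an observation from $P_j$. The Mahalanobis distance between the populations is

$$
D=\sup_{u\ne0}\frac{\langle d,u\rangle}{\langle u,\Sigma u\rangle^{1/2}}\in[0,\infty]. \tag{2.4}
$$

RWWY assume that $d$ is in the range of $\Sigma$, in which case $D^2=\langle d,\Sigma^{-1}d\rangle$. This is not assumed here.

## 3. A review of the limit theorems needed

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|\xi\|<\infty$ and $\mathbb E\xi=0$. The following facts are standard; see Ledoux & Talagrand (1991, Chapters 7 and 10).

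**(A)** We have $\bar\xi\to0$ almost surely, and $\mathbb E\|\bar\xi\|^2=\mathbb E\|\xi\|^2/n$.

**(B)** The sequence $\sqrt n\,\bar\xi$ converges in distribution if and only if $\mathbb E\|\xi\|^2<\infty$. The limit is then $N(0,\mathbb E\,\xi\otimes\xi)$.

Only the "if" part of (B), which RWWY also use, is needed to recover their theorem.

In the regression model, $\widehat\Sigma=n^{-1}\sum_iY_i\otimes Y_i-\bar Y\otimes\bar Y$. Fact (A), applied in $\mathcal L_{HS}$ and in $\mathbb H$, therefore shows that under (2.1)

$$
\|\widehat\Sigma-\Sigma\|_{\mathcal L}=o_p(1). \tag{3.1}
$$

In the classification model, let $Y_1,\dots,Y_n$ be the training observations minus their population means. They are i.i.d. $N(0,\Sigma)$, and

$$
\widehat\Sigma=\frac1n\sum_{i=1}^nY_i\otimes Y_i-\sum_{j=1}^2\frac{n_j}{n}(\bar X_j-\mu_j)\otimes(\bar X_j-\mu_j). \tag{3.2}
$$

Since $\mathbb E\|Y_1\|^4<\infty$, the variance formula in (A) gives

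$$
\|\bar X_j-\mu_j\|=O_p(n^{-1/2}),\qquad \|\widehat\Sigma-\Sigma\|_{\mathcal L}=O_p(n^{-1/2}). \tag{3.3}
$$

## 4. Limit theory for the regression estimator

### 4.1. Convergence in distribution

Assume (2.1), and consider the residual at the target $f_\delta$:

$$
r=\eta-\mathbb E\eta-\langle Y,f_\delta\rangle,\qquad \xi=rY-\delta f_\delta . \tag{4.1}
$$

Then $\mathbb Er=0$ and $\mathbb Er^2<\infty$. The second equation in (2.2) says that $\mathbb E\xi=0$. Subtract $(\delta I+\widehat\Sigma)f_\delta$ from both sides of the first equation. Because $\sum_i(X_i-\bar X)=0$, constants drop out, and we obtain

$$
(\delta I+\widehat\Sigma)(\widehat f_\delta-f_\delta)=\frac1n\sum_{i=1}^nr_i(Y_i-\bar Y)-\delta f_\delta=\bar\xi-\bar r\,\bar Y. \tag{4.2}
$$

Put $W_n=\sqrt n(\widehat f_\delta-f_\delta)$. By (A), $\sqrt n\,\bar r=O_p(1)$ and $\bar Y=o_p(1)$, so

$$
(\delta I+\widehat\Sigma)W_n=\sqrt n\,\bar\xi+o_p(1). \tag{4.3}
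$$

Suppose that $\mathbb E\|\xi\|^2<\infty$. Then the right side of (4.3) is $O_p(1)$, and by (1.1) so is $W_n$. Hence $(\widehat\Sigma-\Sigma)W_n=o_p(1)$ by (3.1), and the hat in (4.3) may be removed:

$$
(\delta I+\Sigma)W_n=\sqrt n\,\bar\xi+o_p(1). \tag{4.4}
$$

Apply the bounded operator $R$. By (B) and Slutsky's lemma, $W_n\xrightarrow{d}R\mathcal G$, where $\mathcal G\sim N(0,\mathbb E\,\xi\otimes\xi)$. This proves asymptotic normality.

Conversely, if $W_n$ converges in distribution, then it is $O_p(1)$, so (4.4) holds again. Thus $\sqrt n\,\bar\xi$ converges in distribution, and $\mathbb E\|\xi\|^2<\infty$ by (B).

It remains to identify the limit under Assumption 2.1. Put $h=f-f_\delta=\delta Rf$. Then $r=\varepsilon+\langle Y,h\rangle$ and $\Sigma h=\delta f_\delta$, so

$$
\xi=\varepsilon Y+(Y\otimes Y-\Sigma)h. \tag{4.5}
$$

Both terms are square integrable. They are uncorrelated, because $\varepsilon$ is centered and independent of $Y$. Let $\mathcal G_0\sim N(0,v^2\Sigma)$, and let $\mathcal G_\Sigma$ be an independent centered Gaussian element of $\mathcal L_{HS}$ with the covariance of $Y\otimes Y$. Then $\mathcal G$ and $\mathcal G_0+\mathcal G_\Sigma h$ are centered Gaussian with the same covariance, and so have the same distribution. The following has been proved.

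**Theorem 4.1.** *Let $\delta>0$ be fixed.*

*(a) Under (2.1), $\sqrt n(\widehat f_\delta-f_\delta)$ converges in distribution in $\mathbb H$ if and only if $\mathbb E\,r^2\|Y\|^2<\infty$. The limit is then $N(0,R(\mathbb E\,\xi\otimes\xi)R)$.*

*(b) Under Assumption 2.1 this condition holds, and*

$$
\sqrt n(\widehat f_\delta-f_\delta)\xrightarrow{d}\mathcal H=\mathcal H_1+\mathcal H_2\quad\text{in }\mathbb H,
$$

*where $\mathcal H_1=R\mathcal G_0$ and $\mathcal H_2=\delta R\,\mathcal G_\Sigma Rf$ are independent, centered and Gaussian.*

**Remark 4.1.** Part (b) is exactly Theorem 4.1 of RWWY. They write $\mathcal H_1=\varphi_1(\Sigma)\mathcal G_0$ and $\mathcal H_2=(\dot\varphi_{2,\Sigma}\mathcal G_\Sigma)f$, with $\varphi_1(z)=1/(\delta+z)$ and $\varphi_2(z)=z/(\delta+z)$. Clearly $\varphi_1(\Sigma)=R$. If $\Sigma$ has eigenvalues $\sigma_j^2$ and eigenprojections $E_j$, their $\dot\varphi_{2,\Sigma}\Pi$ is $\sum_{j,k}w_{j,k}E_j\Pi E_k$. Here $w_{j,k}$ is the divided difference of $\varphi_2$ at $\sigma_j^2,\sigma_k^2$ (the derivative if $j=k$), namely

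$$
w_{j,k}=\frac{\delta}{(\delta+\sigma_j^2)(\delta+\sigma_k^2)}.
$$

Since $R=\sum_j(\delta+\sigma_j^2)^{-1}E_j$, the double sum equals $\delta R\Pi R$.

**Remark 4.2.** Part (a) needs no linear model, and it can apply when $\mathbb E\|X\|^4=\infty$. For example, under the null hypothesis $f=0$ of the linear model we have $r=\varepsilon$. Second moments then suffice for $n\|\widehat f_\delta\|^2\xrightarrow{d}\|R\mathcal G_0\|^2$.

### 4.2. The limit for a Gaussian regressor

Suppose in addition that $X$ is Gaussian. The formula for Gaussian fourth moments gives

$$
\mathbb E\,\langle Y,h\rangle^2\,Y\otimes Y=\langle h,\Sigma h\rangle\Sigma+2\,\Sigma h\otimes\Sigma h .
$$

Hence, by (4.5),

$$
\mathbb E\,\xi\otimes\xi=(v^2+\langle h,\Sigma h\rangle)\Sigma+\Sigma h\otimes\Sigma h .
$$

Substituting $\Sigma h=\delta f_\delta$ yields a closed form.

**Corollary 4.1.** *For fixed $\delta>0$, under Assumption 2.1 with $X$ Gaussian, the covariance operator of $\mathcal H$ is*

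$$
(v^2+\langle h,\Sigma h\rangle)\,R\Sigma R+\delta^2\,(Rf_\delta)\otimes(Rf_\delta). \tag{4.6}
$$

**Remark 4.3.** The series (4.25) and (4.28) of RWWY take all coefficients $Z_{j,k}$ of $\mathcal G_\Sigma$ to be independent. Since $\mathcal G_\Sigma$ is self-adjoint, one must instead have $Z_{j,k}=Z_{k,j}$. This accounts for the off-diagonal entries of the last term in (4.6), which their series omits. Their Theorem 4.1 is not affected.

### 4.3. Local alternatives

Replace $f$ by $f+g/\sqrt n$, with $g\in\mathbb H$, and keep the centering $f_\delta=R\Sigma f$. This adds $\widehat g=(\delta I+\widehat\Sigma)^{-1}\widehat\Sigma g$ to $W_n$. With $g_\delta=R\Sigma g$ we have

$$
(\delta I+\widehat\Sigma)(\widehat g-g_\delta)=(\widehat\Sigma-\Sigma)(g-g_\delta),
$$

so $\widehat g=g_\delta+o_p(1)$ by (1.1) and (3.1). This gives Theorem 4.3 of RWWY, without requiring a Gaussian regressor.

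**Corollary 4.2.** *For fixed $\delta>0$, under Assumption 2.1 with slope $f+g/\sqrt n$, we have $\sqrt n(\widehat f_\delta-R\Sigma f)\xrightarrow{d}g_\delta+\mathcal H$.*

## 5. Optimality of the classification rule in the limit

We return to the model of Section 2.3 and let $\delta=\delta(n)$ satisfy

$$
\delta\to0,\qquad \sqrt n\,\delta\to\infty. \tag{5.1}
$$

First recall why no rule has average error below $\Phi(-D/2)$. Suppose a rule depends only on the first $m$ coordinates in a fixed orthonormal basis. By the finite dimensional theory its average error is at least $\Phi(-D_m/2)$, where $D_m\le D$ is the supremum (2.4) over the span of the first $m$ basis vectors. The acceptance regions of such rules, for all $m$, form an algebra generating the Borel sets. They therefore approximate every Borel set in $(P_1+P_2)$-measure, and the bound extends to all rules. In particular,

$$
\tfrac12(e_1+e_2)\ge\Phi(-D/2). \tag{5.2}
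$$

If $d=0$, every rule gives equality in (5.2). Assume therefore that $d\ne0$, so that $D>0$. Almost surely $b\neq0$. Put

$$
A=\delta I+\widehat\Sigma,\qquad t^2=\langle\widehat d,b\rangle=\langle b,Ab\rangle,\qquad s^2=\langle b,\Sigma b\rangle,
$$

with $s,t>0$. Three estimates are needed.

*(i) For every $\theta<D$, $\mathbb P\{t>\theta\}\to1$.* For fixed $u\ne0$, the Cauchy–Schwarz inequality for the form $\langle\cdot,A\,\cdot\rangle$, together with (3.3) and $\delta\to0$, gives

$$
t\ge\frac{\langle\widehat d,u\rangle}{\langle u,Au\rangle^{1/2}}\xrightarrow{p}\frac{\langle d,u\rangle}{\langle u,\Sigma u\rangle^{1/2}} .
$$

By (2.4), $u$ can be chosen so that the limit exceeds $\theta$.

*(ii) $\mathbb P\{s\le t\}\to1$.* We have $s^2\le\langle b,\widehat\Sigma b\rangle+\delta\|b\|^2=t^2$ whenever $\|\widehat\Sigma-\Sigma\|_{\mathcal L}\le\delta$. By (3.3) and (5.1), this event has probability tending to one.

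*(iii) $|\langle\bar X_j-\mu_j,b\rangle|\le\rho t$, where $\rho=\max_j\|\bar X_j-\mu_j\|/\sqrt\delta=o_p(1)$.* This follows from $\delta\|b\|^2\le t^2$, which is (1.1), and from (3.3).

Given the training data, the score in (2.3) is normal with variance $s^2$. Its means under $P_1$ and $P_2$ are, respectively,

$$
\tfrac12t^2-\langle\bar X_1-\mu_1,b\rangle\qquad\text{and}\qquad-\tfrac12t^2-\langle\bar X_2-\mu_2,b\rangle .
$$

Fix $0<\theta<D$. By (i)–(iii), with probability tending to one we have $t>\theta>2\rho$ and

$$
e_j\le\Phi\Bigl(-\frac ts\Bigl(\frac t2-\rho\Bigr)\Bigr)\le\Phi\Bigl(\rho-\frac\theta2\Bigr),\qquad j=1,2. \tag{5.3}
$$

Since $\theta<D$ is arbitrary, $e_j\le\Phi(-D/2)+o_p(1)$ for both $j$. Together with (5.2), this forces each $e_j$ to converge to $\Phi(-D/2)$ in probability. Being bounded, they also converge in mean. We have proved the following.

**Theorem 5.1.** *In the Gaussian model of Section 2.3, with arbitrary means and $\delta$ satisfying (5.1), the rule (2.3) is asymptotically optimal. That is, $\frac12(e_1+e_2)$ converges in probability and in mean to the Bayes error $\Phi(-D/2)$, read as $0$ if $D=\infty$. If $\mu_1\ne\mu_2$, then $e_1$ and $e_2$ each converge to this limit.*

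This contains Theorem 5.1 of RWWY. (In their formula (5.5), the inner product should be replaced by its square root.)

**Remark 5.1.** With one deeper tool, (5.1) can be weakened to $\delta\to0$ and $n\delta\to\infty$. Estimates (i) and (iii) hold as before, so only (ii) needs attention. Koltchinskii & Lounici (2017) show that for i.i.d. $V_i\sim N(0,K)$ in $\mathbb H$,

$$
\mathbb E\Bigl\|\frac1n\sum_{i=1}^nV_i\otimes V_i-K\Bigr\|_{\mathcal L}\le C\Bigl\{\Bigl(\frac{\|K\|_{\mathcal L}\operatorname{tr}K}{n}\Bigr)^{1/2}+\frac{\operatorname{tr}K}{n}\Bigr\},
$$

with an absolute constant $C$. Take $V_i=R^{1/2}Y_i$, where again $R=(\delta I+\Sigma)^{-1}$. Then $\|K\|_{\mathcal L}\le1$ and $\operatorname{tr}K\le\operatorname{tr}\Sigma/\delta=o(n)$. After multiplication by $R^{1/2}$ on both sides, each of the two centering terms in (3.2) has expected norm $\operatorname{tr}K/n$. Hence

$$
\kappa=\|R^{1/2}(\widehat\Sigma-\Sigma)R^{1/2}\|_{\mathcal L}=o_p(1).
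$$

For $\kappa<1$ we have $t^2\ge(1-\kappa)\langle b,(\delta I+\Sigma)b\rangle\ge(1-\kappa)s^2$. The last bound in (5.3) becomes $\Phi(\sqrt{1-\kappa}\,(\rho-\theta/2))$, and the conclusion is unchanged.
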